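# No-regret Capture of Poisson Events without Smoothness: Pricing the Boundary of the Sensing Region

Claude

*Autonomous unpublished manuscript*

## Abstract

In adaptive sensing of a Poisson process, one selects regions so as to capture as many events as possible per unit of cost. Existing guarantees for this count-regret place the intensity in a known reproducing kernel Hilbert space (RKHS), and the usual costs depend on a region only through its volume. We ask what changes if the *boundary* of the region also has a price. It turns out that the kernel can then be dropped. With price $\beta$ per unit of perimeter, we obtain count-regret $\tilde O(T^{1-1/d}/\beta)$ for every bounded measurable intensity on $[0,1]^d$, and hence $\tilde O(\sqrt T/\beta)$ in the plane. This is optimal in both $T$ and $\beta$ in the plane, and in every dimension for axis-parallel boundaries, even for a learner who sees all events. The algorithm uses a $p$-Laplacian to construct one near-optimal region that contains the optimal regions of *all* plausible intensities. If perimeter is rationed instead of priced, the minimax regret in the plane rises to $T^{2/3}$.

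## 1. Introduction

Mutný and Krause (2021) introduced the problem of capturing events of a Poisson process under sensing costs. A learner repeatedly picks a region, pays for it, and observes the events inside. They prove count-regret of order $\gamma_T\sqrt T$, where $\gamma_T$ is the information gain of a kernel modeling the intensity. The guarantee weakens as the intensity gets rougher, and does not cover intensities that jump along unknown roads, coastlines or forest edges.

Consider, for example, a survey of nesting sites. Searching a plot takes effort proportional to its area, but the plot must also be fenced or patrolled. A thousand scattered patches therefore cost more than one field of the same area. In this work we ask: *can the price of the fence replace the smoothness assumption?*

We show that it can. Moreover, with a priced fence in the plane, seeing only the events inside the plot costs at most logarithmic factors in the minimax regret.

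## 2. Background

Let $\mathcal D=[0,1]^d$ with $d\ge2$. In each of $T\ge2$ rounds, an independent Poisson process with intensity $\lambda$ is realized on $\mathcal D$. We write $|A|$ for volume and $\lambda(A)=\int_A\lambda$.

**Assumption 1.** *The intensity is measurable and $0\le\lambda\le u$ for a known $u$.*

### 2.1. Sensing Problem: Paying for the Fence

**Actions** The learner may sense any set $A\subset\mathcal D$ of finite perimeter
$$P(A)=\sup_\xi\int_A\operatorname{div}\xi .\tag{1}$$
The supremum is over Lipschitz vector fields on $\mathbb R^d$. The constraint $\|\xi(x)\|_2\le1$ gives the *Euclidean* perimeter $P_2$. The constraint $\|\xi(x)\|_\infty\le1$ gives the *axis-parallel* perimeter $P_1$, appropriate for regions assembled from quadtree cells. Both equal surface area on unions of boxes, and $P_2\le P_1\le\sqrt d\,P_2$. The symbol $P$ stands for either one.

**Feedback** We use count-record feedback: the learner sees the locations of the events in $A$, and nothing else.

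**Costs** With a setup fee $c_0\in(0,1]$ and a fence price $\beta\in(0,1]$,
$$w(A)=c_0+|A|+\beta P(A).$$
Setting $\beta=0$ gives the concave cost in the experiments of Mutný and Krause (2021).

**Count-Regret** Let $\rho=\sup_A\lambda(A)/w(A)$, and note that $\rho\le u$. The count-regret is
$$R_T=\sum_{t=1}^T\big(\rho\,w(A_t)-\lambda(A_t)\big).$$
Hidden constants depend only on $d$, $u$ and $c_0$. A tilde also hides powers of $\log T$.

**Challenges** **1)** Under Assumption 1, $\lambda$ cannot be estimated at any uniform rate, either pointwise or in $L^2$. **2)** Deciding whether to move the fence outward requires data from outside it. **3)** Sensing the union of all plausibly optimal regions would supply these data. However, there are very many such regions, and their individual losses could add up.

### 2.2. Contributions

**1)** For cut costs on any connected weighted graph, we construct a near-optimal region containing every plausibly optimal region (Theorem 1). **2)** We deduce count-regret $\tilde O(T^{1-1/d}/\beta)$ with no regularity of $\lambda$ (Theorem 2). **3)** We prove matching lower bounds, for $P_1$ in all dimensions and for $P_2$ in the plane (Theorem 3). **4)** We show that a quota on perimeter has a strictly worse minimax rate than a price, and that the difference is due to exploration (Theorem 4).

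## 3. Modeling and Algorithmic Protocol

**Binning** We first pass to finitely many regions.

**Lemma 1.** *There is a partition $V$ of $\mathcal D$ into $T^{O(1)}$ convex polytopes, independent of $\lambda$ and $\beta$, such that for $\beta\ge1/T$ some union $B$ of bins has $\lambda(B)/w(B)\ge\rho-O(1/T)$. For $P_1$, the partition is a dyadic grid.*

Join two bins by an edge if they share a facet, and set
$$c_x=|x|+\beta\operatorname{area}(\partial x\cap\partial\mathcal D),\qquad c_{xy}=\beta\operatorname{area}(\partial x\cap\partial y)+\frac1{T|V|^2}.$$
Non-adjacent pairs have $c_{xy}=0$. For $A\subset V$, define
$$C(A)=\sum_{x\in A}c_x+c(A,V\setminus A),\qquad \bar w(A)=c_0+C(A),\tag{2}$$
where $c(A,B)=\sum_{x\in A,\,y\in B}c_{xy}$. Then $w\le\bar w\le w+1/T$ and $C\ge\beta P$.

**Estimator** After sensing one region for $t$ rounds, let $m=\lfloor d^{-1}\log_2t\rfloor$. On each dyadic cube $Q$ of side $2^{-m}$, put $\hat\lambda=N(Q)/(t|Q|)$, where $N(Q)$ counts the events observed in $Q$.

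**Algorithm Protocol** The algorithm works in doubling epochs, so it moves the fence only $O(\log T)$ times.

> **Algorithm 1** CAPTURE-ENV
>
> Set $U_0=\mathcal D$. For $j=0,1,\dots$, until $T$ rounds are used:
> 1. Sense $U_j$ for $t=2^j$ rounds.
> 2. Compute $\hat\lambda$ from these rounds, and let $\hat\mu_x=\int_x\hat\lambda$ for each bin $x$.
> 3. Set $U_{j+1}=\mathrm{ENVELOPE}(\hat\mu,\ \sqrt d\,e_t/\beta)$, with $e_t$ as in (5).

**Organization** Section 4 defines ENVELOPE, and Section 5 gives the confidence sets. Sections 6 and 7 state the upper and lower bounds. All proofs are in the Appendix.

## 4. The Envelope

This section applies to any connected graph with positive vertex and edge weights and cost (2). Let $c_{\min}$ be the smallest edge weight, and put
$$M=\max\Big\{2,\sum_{\text{edges}}c_{xy}/c_{\min}\Big\},\qquad L=\log(4M)>2 .$$
There are at most $M$ edges. For masses $\mu:V\to[0,\infty)$, let $\rho(\mu)=\max_A\mu(A)/\bar w(A)$, and call the maximizers *optimal for $\mu$*.

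### 4.1. Level Sets of a $p$-Laplacian

Given $f:V\to[0,\infty)$ and $q>0$, let $\psi$ minimize
$$\mathcal J(\psi)=\sum_{\text{edges}}c_{xy}|\psi_x-\psi_y|^{1+q}+\sum_x(c_x-f_x)\psi_x^{1+q}\quad\text{over }[0,1]^V .$$
On indicators, $\mathcal J(1_A)=C(A)-f(A)$. The program is convex in the variables $\psi_x^{1+q}$, and we assume it is solved exactly.

Put $v=-\log\psi$. Call an edge *steep* if $|v_x-v_y|\ge1/(2M)$. Call a level $k\ge0$ *good* if every edge between $\{v\le k\}$ and $\{v>k\}$ is steep. The levels that are not good have total length at most $1/2$. We choose a good level $k\in[7L^2,7L^2+1]$ and set
$$U=\{v\le k\}.\tag{3}$$

**Lemma 2.** *Let $q\le1/(16L^2)$ and suppose $\min_A[C(A)-f(A)]<0$. Then $\psi>0$, and:*

*(a) $(1-8qL^2)\,C(U)-f(U)\le\min_A[C(A)-f(A)]$.*

*(b) $U$ contains every set $E$ that satisfies*
$$f(G)>C(G)-(2+q)\,c(G,E\setminus G)\quad\text{for all nonempty }G\subset E.\tag{4}$$

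Condition (4) says that, up to a tolerance $q$, no part of $E$ is worth discarding. Part (b) is a Harnack-type inequality: $\psi$ cannot be too small anywhere on such a set. Part (a) says that even this very low level set of $\psi$ is nearly optimal.

### 4.2. One Region for All Plausible Intensities

ENVELOPE$(\hat\mu,\epsilon)$ first sets $\tau=\rho(\hat\mu)-3\epsilon$. If $\tau<80L^2\epsilon$, it returns $V$. Otherwise it returns (3) with $f=\hat\mu/\tau$ and $q=5\epsilon/\tau$.

**Theorem 1.** *For any $\hat\mu\ge0$ and $\epsilon>0$, the output satisfies $\bar w(U)\le3\bar w(V)$. Moreover, for every $\mu\ge0$ such that*
$$|\hat\mu(G)-\mu(G)|\le\epsilon\,C(G)\quad\text{for all }G\subset V,$$
*the set $U$ contains all sets optimal for $\mu$, and*
$$\frac{\mu(U)}{\bar w(U)}\ \ge\ \rho(\mu)-81L^2\epsilon .$$

Sensing $U$ thus reveals the events in every region that might be optimal, and loses only $O(L^2)$ times the estimation error.

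## 5. Confidence Sets

Although $\lambda$ itself cannot be learned, its integral over a set can be learned up to an error proportional to the perimeter of that set. With $z=\log(4T^3)$, let
$$e_t=2t^{-1/d}\big[(m+1)\sqrt{2uz}+2z+u\big]=O(t^{-1/d}\log^{3/2}T).\tag{5}$$

**Lemma 3.** *Suppose a fixed region $U$ is sensed for $t\le T$ rounds. With probability at least $1-T^{-2}$,*
$$|\hat\lambda(G)-\lambda(G\cap U)|\le e_t\,P_1(G)\quad\text{for all }G\subset\mathcal D .$$

## 6. Regret Analysis

The observed events have intensity $\lambda1_U$. As long as $U$ contains an optimal region, that region is also optimal for $\lambda1_U$. We can therefore apply Theorem 1 to the censored intensity in every epoch.

**Theorem 2.** *Under Assumption 1, for either perimeter,* CAPTURE-ENV *satisfies*
$$\mathbb E R_T=O\big(\beta^{-1}\,T^{1-1/d}\log^{7/2}T\big).$$

**Comparison with RKHS bounds** Nonnegative functions in an RKHS ball of a bounded kernel satisfy Assumption 1. In the plane, Theorem 2 thus gives $\tilde O(\sqrt T)$ at fixed $\beta$ for all such kernels at once, without knowing the kernel. For the planar Matérn-$\nu$ kernel, $\gamma_T$ is of order $T^{1/(\nu+1)}$. Both $\gamma_T\sqrt T$ and the sharper kernel bandit rate $\sqrt{\gamma_TT}$ are then polynomially larger, for every $\nu$.

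## 7. Lower Bounds

We say that the learner has *full observation* if it sees all events in $\mathcal D$, whichever region it pays for.

**Theorem 3.** *Let $\beta\le1/(4d)$, and let either $P=P_1$, or $P=P_2$ and $d=2$. For every algorithm, even with full observation, some $\lambda$ satisfying Assumption 1 has*
$$\mathbb ER_T=\Omega\big(\min\{T,\ \beta^{-1}T^{1-1/d}\}\big).$$

One might suspect that Theorem 2 holds simply because sets of bounded perimeter form a small class. The next result rules this out.

**Theorem 4.** *Let $w(A)=c_0+|A|$, and allow only regions with $P(A)\le4d$, for both the learner and the benchmark. For either perimeter, the minimax count-regret is $\tilde\Theta(T^{d/(d+1)})$. With full observation it is $\tilde\Theta(T^{1-1/d})$.*

In the plane, the minimax rates up to logarithms are:

| Fence | Full observation | Count-record feedback |
|---|---|---|
| priced at $\beta$ | $\min\{T,\sqrt T/\beta\}$ | $\min\{T,\sqrt T/\beta\}$ |
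| rationed | $\sqrt T$ | $T^{2/3}$ |

## 8. Related Work

**Adaptive sensing** The model and count-regret are due to Mutný and Krause (2021). Their analysis allows general known costs on a finite action family, but needs the RKHS assumption. Mutný and Krause (2022) give posterior sampling algorithms for volume-based costs. The closest smoothness-free result is that of Grant et al. (2019), who obtain $\tilde O(T^{2/3})$ Bayesian regret for a bounded number of intervals on the line, with an additive cost. We are not aware of earlier regret bounds that exploit a price on perimeter.

**Bandits** With point queries, kernel bandits have regret $\tilde O(\sqrt{\gamma_TT})$ (Valko et al., 2013), and Ma and Scarlett (2026) prove a nearly matching lower bound for general continuous kernels. Playing the most informative surviving action is a known strategy when actions are totally ordered (Zhao and Chen, 2019; Han et al., 2020). Regions are only partially ordered, and Theorem 1 supplies the missing most informative action.

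**Cheeger sets** Maximizing mass per unit of perimeter is a weighted Cheeger problem. Its link to the $p$-Laplacian as $p\to1$ is known (Kawohl and Fridman, 2003). Bühler and Hein (2009) threshold $p$-eigenvectors to find good cuts, and Lemma 2(a) is in that spirit. For convexity in $\psi^p$, see Brasco and Franzina (2014). The proof of Lemma 2(b) borrows the logarithmic estimate of Moser (1961). Its use to enclose the solutions of all perturbed problems appears to be new.

**Confidence sets** The norm in Lemma 3 is essentially the $G$-norm of Meyer (2001). The lemma is a standard dyadic argument, with rates familiar from minimax matching (Leighton and Shor, 1989). Theorem 3 uses Assouad's method (Tsybakov, 2009).

## 9. Future Work and Conclusion

**Future Work** For the Euclidean perimeter with $d\ge3$, we prove only the upper bound. Our lower bound in those dimensions uses staircases of equal axis-parallel perimeter, so the Euclidean rate may be smaller. The exact logarithmic factors and the numerical behavior of the envelope are also left open.

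**Conclusion** A price on the boundary makes count-regret minimization possible for arbitrary bounded intensities. In the plane it gives the rate $\sqrt T$ up to logarithms, which a quota on the boundary does not.

## References

- L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- L. Brasco and G. Franzina. Convexity properties of Dirichlet integrals and Picone-type inequalities. *Kodai Math. J.*, 2014.
- T. Bühler and M. Hein. Spectral clustering based on the graph $p$-Laplacian. *ICML*, 2009.
- J. A. Grant, A. Boukouvalas, R.-R. Griffiths, D. S. Leslie, S. Vakili, and E. Munoz de Cote. Adaptive sensor placement for continuous spaces. *ICML*, 2019.
- Y. Han, Z. Zhou, and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv preprint, 2020.
- B. Kawohl and V. Fridman. Isoperimetric estimates for the first eigenvalue of the $p$-Laplace operator and the Cheeger constant. *Comment. Math. Univ. Carolin.*, 2003.
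- T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
- C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*. AMS, 2001.
- J. Moser. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math.*, 1961.
- M. Mutný and A. Krause. No-regret algorithms for capturing events in Poisson point processes. *ICML*, 2021.
- M. Mutný and A. Krause. Sensing Cox processes via posterior sampling and positive bases. *AISTATS*, 2022.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. *UAI*, 2013.
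- H. Zhao and W. Chen. Stochastic one-sided full-information bandit. *ECML PKDD*, 2019.

## Appendix A. The Envelope

### A.1. Proof of Lemma 2

Write $s^{\langle q\rangle}=\operatorname{sign}(s)|s|^q$. The function $\mathcal J$ is continuously differentiable, with
$$D_x:=\frac{\partial_x\mathcal J(\psi)}{1+q}=\sum_yc_{xy}(\psi_x-\psi_y)^{\langle q\rangle}+(c_x-f_x)\psi_x^q .$$
Since $\min\mathcal J<0$, we have $\psi\not\equiv0$. If $\psi_x=0$ and $x$ has a positive neighbor, then $D_x<0$, contradicting minimality. By connectivity, $\psi>0$. Hence $D_x=0$ whenever $\psi_x<1$.

**Part (a).** The set $U$ contains $\{\psi=1\}$. Euler's identity for the homogeneous function $\mathcal J$ gives
$$\mathcal J(\psi)=\sum_x\psi_xD_x=\sum_{x\in U}D_x=\sum_{x\in U,\,y\notin U}c_{xy}(\psi_x-\psi_y)^q+\sum_{x\in U}(c_x-f_x)\psi_x^q .$$
On $U$ we have $e^{-k}\le\psi\le1$. Edges leaving $U$ are steep, and $1-e^{-1/(2M)}\ge1/(4M)=e^{-L}$. On these edges, therefore, $\psi_x-\psi_y\ge e^{-k-L}$. Since $k+L\le8L^2$ and $f\ge0$,
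$$\mathcal J(\psi)\ge e^{-8qL^2}C(U)-f(U)\ge(1-8qL^2)C(U)-f(U).$$
Finally, $\mathcal J(\psi)\le\mathcal J(1_A)$ for every $A$.

**Part (b).** Let $K=7L^2$, and suppose $E$ satisfies (4) but $E\not\subset U$. Then $G_s=E\cap\{v>s\}$ is nonempty for all $s\in[0,K]$. Define
$$b(s)=c(G_s,E\setminus G_s),\qquad a(s)=C(G_s)-b(s),$$
$$S(s)=\sum_{\text{steep edges within }E}c_{xy}\,\big|(v_x-s)_+-(v_y-s)_+\big| .$$
The function $S$ is nonnegative, nonincreasing and piecewise linear. At almost every good level, $S'(s)=-b(s)$.

Fix a good $s\in[0,K]$. On $G_s$ we have $\psi<1$. Summing $D_x/\psi_x^q=0$ over $G_s$ yields
$$f(G_s)=\sum_{x\in G_s}c_x+\sum_{x\in G_s}\sum_yc_{xy}\,(1-\psi_y/\psi_x)^{\langle q\rangle}.$$
The first sum and the terms with $y\notin E$ total at most $a(s)$. For an edge within $E$, write $\Delta=|v_x-v_y|$ and $\theta=(1-e^{-\Delta})^q$.

- If both ends lie in $G_s$, the edge contributes $c_{xy}\theta(1-e^{q\Delta})\le-c_{xy}\theta q\Delta\le0$.
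- If exactly one end lies in $G_s$, it is the end with smaller $\psi$. The edge is steep, and contributes $-c_{xy}\theta e^{q\Delta}\le-c_{xy}\theta(1+q\Delta)$.

Steep edges have $\theta\ge e^{-qL}\ge1-qL\ge1/2$. Therefore
$$f(G_s)\le a(s)-(1-qL)\,b(s)-\tfrac q2S(s).$$
On the other hand, (4) states that $f(G_s)>a(s)-(1+q)b(s)$. Combining the two gives
$$S(s)<2(L+1)\,b(s)\le3L\,b(s)\qquad\text{for all good }s\in[0,K].\tag{6}$$

We use (6) in three ways.

1. There is a good level in $[0,1]$, and $b\le Mc_{\min}$. Hence $S(1)\le3LMc_{\min}$.
2. At almost every good level, $S'\le-S/(3L)$. The good levels in $[1,K-1]$ have length at least $K-3\ge6L^2$. Hence $S(K-1)\le e^{-2L}S(1)$.
3. Strictness in (6) forces $b(s)>0$, and thus $b(s)\ge c_{\min}$, at good levels. Integrating over $[K-1,K]$ gives $S(K-1)\ge c_{\min}/2$.

Together these give $\frac12\le3LMe^{-2L}=\frac34Le^{-L}$, which is false. ∎

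### A.2. Proof of Theorem 1

Write $\hat\rho=\rho(\hat\mu)$. For $\mu$ as in the statement, $|\hat\rho-\rho(\mu)|\le\epsilon$, so
$$\tau+2\epsilon\le\rho(\mu)\le\tau+4\epsilon .\tag{7}$$
If $\tau<80L^2\epsilon$, then $U=V$ and $\rho(\mu)\le81L^2\epsilon$, and all claims hold. Assume otherwise, so that $q\le1/(16L^2)$.

**Cost and ratio.** A set $A$ optimal for $\hat\mu$ has $f(A)\ge\bar w(A)$, that is, $C(A)-f(A)\le-c_0<0$. Thus Lemma 2 applies. Multiplying (a) by $\tau$ gives
$$\hat\mu(U)\ge(\tau-40L^2\epsilon)\,\bar w(U)\ge\tfrac\tau2\,\bar w(U).\tag{8}$$
Also $\hat\mu(U)\le\hat\mu(V)\le\hat\rho\,\bar w(V)\le\frac32\tau\,\bar w(V)$. Hence $\bar w(U)\le3\bar w(V)$, without reference to $\mu$. By (7) and (8),
$$\mu(U)/\bar w(U)\ge\tau-40L^2\epsilon-\epsilon\ge\rho(\mu)-81L^2\epsilon .$$

**Containment.** Let $E$ be optimal for $\mu$, and let $G\subset E$ be nonempty. Put $b=c(G,E\setminus G)$ and $a=C(G)-b>0$. Then $\bar w(E)-\bar w(E\setminus G)=a-b$, so optimality gives $\mu(G)\ge\rho(\mu)(a-b)$. By (7),
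$$\hat\mu(G)\ge\rho(\mu)(a-b)-\epsilon(a+b)\ge(\tau+\epsilon)a-(\tau+5\epsilon)b .$$
Dividing by $\tau$ gives $f(G)>a-(1+q)b$, which is (4). Hence $E\subset U$. ∎

## Appendix B. Upper Bound

We use the following standard facts (Ambrosio et al., 2000).

- The total variation of a function is the integral of the perimeters of its superlevel sets (coarea formula).
- Mollifying $1_A$ at radius $r$ does not increase total variation, and changes the function by at most $rP_2(A)$ in $L^1$.
- Intersecting with a convex set does not increase $P_2$.
- Averaging $1_A$ over grid cubes of side $h$ changes it by at most $hP_1(A)$ in $L^1$ (Poincaré inequality).

### B.1. Proof of Lemma 1

A region that costs more than $\mathcal D$ has no better ratio than $\mathcal D$. So consider $A$ with $w(A)\le w(\mathcal D)$, which implies $P(A)=O(T)$. It suffices to find a random union of bins $B$ with
$$\mathbb EP(B)\le P(A)+O(1/T),\qquad\|\mathbb E1_B-1_A\|_1=O(1/T).$$
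Indeed, some realization then has ratio at least $\mathbb E\lambda(B)/\mathbb Ew(B)\ge\lambda(A)/w(A)-O(1/T)$.

**Axis-parallel case.** Let $\phi$ be the average of $1_A$ on a dyadic grid of mesh $h\asymp T^{-2}$. Its total variation is at most
$$h^{-1}\sum_{i=1}^d\|1_A(\cdot+h\mathbf e_i)-1_A\|_1\le P_1(A).$$
Take $B=\{\phi>Y\}$ with $Y$ uniform on $[0,1]$.

**Euclidean case.** Mollify $1_A$ at radius $T^{-2}$ to obtain $\phi_0$, whose second derivatives are $O(T^4)$. Split each cube of the grid of mesh $h=T^{-5}$ into the standard $d!$ simplices. Round $\phi_0$ down at the vertices to multiples of $h^2$, and interpolate linearly. The result $\phi$ has uniformly bounded support. Its values and gradients are within $O(1/T)$ of those of $\phi_0$.

Between consecutive multiples of $h^2$, the function $y\mapsto P_2(\{\phi>y\})$ is a sum of areas of parallel sections of simplices. It is therefore a polynomial of degree less than $d$. The $d$-point Gauss rule on each such interval integrates it exactly, with positive weights. These weights, over all intervals, define a distribution of levels $Y\in(0,1)$.

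Let $B=\{\phi>Y\}\cap\mathcal D$. Then $\mathbb EP_2(B)\le\int\|\nabla\phi\|_2\le P_2(A)+O(1/T)$, and $|\mathbb E1_B-\phi|\le h^2$ on $\mathcal D$.

Within each simplex, $B$ is trivial or is cut out by one of $T^{O(1)}$ hyperplanes, determined by the vertex values and the level. This list does not depend on $A$. The cells of these arrangements are the bins. ∎

### B.2. Proof of Lemma 3

Let $Z=N/t-\lambda1_U\,dx$. There are at most $2t$ dyadic cubes of levels $0,\dots,m$. By Bernstein's inequality for Poisson variables, with probability at least $1-4te^{-z}\ge1-T^{-2}$, all of them satisfy
$$|Z(Q)|\le\sqrt{2u|Q|z/t}+z/t .$$

Let $g_j$ be the average of $1_G$ over cubes of level $j$, and let $g_{-1}=0$. The Poincaré inequality and $|G|\le P_1(G)$ give $\|g_j-g_{j-1}\|_1\le2^{1-j}P_1(G)$. Now
$$\hat\lambda(G)-\lambda(G\cap U)=\sum_{j=0}^m\int(g_j-g_{j-1})\,dZ+\int_U\lambda\,(g_m-1_G).$$
Each $g_j-g_{j-1}$ is constant on cubes of level $j$. The right side is thus bounded in absolute value by $P_1(G)$ times
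$$2\sum_{j=0}^m\Big(\sqrt{2uz}\,\frac{2^{j(d/2-1)}}{\sqrt t}+z\,\frac{2^{j(d-1)}}t\Big)+u2^{-m}.$$
Since $2^m\le t^{1/d}<2^{m+1}$ and $d\ge2$, this is at most $e_t$. ∎

### B.3. Proof of Theorem 2

By Theorem 1, every sensed region has $\bar w(U_j)=O(1)$, so each round has regret $O(1)$. This settles the case $\beta<1/T$. Assume $\beta\ge1/T$. Each bin is convex and has surface area at most $2d$, so $M=T^{O(1)}$ and $L=O(\log T)$.

Apply Lemma 3 conditionally on the past in each epoch. With probability at least $1-1/T$ it holds in all epochs. The complementary event contributes $O(1)$ to $\mathbb ER_T$.

Let $\mu_x=\int_x\lambda$, fix $E$ optimal for $\mu$, and set $\mu^j=\mu1_{U_j}$. Since $P_1\le\sqrt d\,C/\beta$, the estimate of epoch $j$ satisfies the hypothesis of Theorem 1 for $\mu^j$, with $\epsilon_j=\sqrt d\,e_{2^j}/\beta$.

Suppose $E\subset U_j$, which holds for $j=0$. Then $\mu^j\le\mu$ with equality on $E$. So $E$ is optimal for $\mu^j$, and $\rho(\mu^j)=\rho(\mu)$. Theorem 1 gives $E\subset U_{j+1}$ and
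$$\lambda(U_{j+1})\ge\mu^j(U_{j+1})\ge\big(\rho(\mu)-81L^2\epsilon_j\big)\,\bar w(U_{j+1}).$$
Lemma 1 and $\bar w\le w+1/T$ give $\rho\le\rho(\mu)+O(1/T)$. Since $w\le\bar w$, each round of epoch $j+1$ has regret $O(L^2\epsilon_j+1/T)$. Summing over epochs,
$$\mathbb ER_T=O(1)+O\Big(\beta^{-1}\log^{7/2}T\sum_{j:\,2^j\le T}2^{j(1-1/d)}\Big),$$
which is the claimed bound. ∎

## Appendix C. Lower Bounds

Both theorems use the following inequality, valid for any $\rho_0\le\rho$:
$$R_T\ge Tc_0(\rho-\rho_0)+\sum_t\big(\rho_0w(A_t)-\lambda(A_t)\big).\tag{9}$$

**Lemma 4.** *Let $0\le f\le F$ satisfy $f(A)\le w(A)$ for all allowed $A$. Let $Q_1,\dots,Q_n$ be disjoint sets of volume $\omega$ on which $f\ge1$. Suppose that for each $I\subset[n]$, some allowed $A_I$ has $f(A_I)=w(A_I)$, contains $Q_i$ for $i\in I$, and misses the other $Q_i$. Then, even with full observation, the minimax regret is at least*
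$$c\,n\omega\min\{T,\sqrt{T/\omega}\},\qquad c=c(u,c_0,F)>0.$$

*Proof.* Draw independent uniform signs $\sigma_i$, and let
$$\lambda=\rho_0\Big(f+\delta\sum_i\sigma_i1_{Q_i}\Big),\qquad\rho_0=\frac u{F+1},\quad 0<\delta\le\tfrac12 .$$
Take $I=\{i:\sigma_i=1\}$. Since $w(A_I)=f(A_I)\le F$, we have $\rho-\rho_0\ge\rho_0\delta\omega|I|/F$. The first term of (9) thus has mean at least $Tc_0\rho_0\delta\omega n/(2F)$.

Each summand of the second term is at least $-\rho_0\delta\sum_i\sigma_i|A_t\cap Q_i|$. Two sign vectors that differ only at $i$ give laws for all events with Kullback–Leibler divergence at most
$$T\int(\lambda-\lambda')^2/\lambda'\le8\rho_0T\omega\delta^2.$$
Choose $\delta=c'\min\{1,(T\omega)^{-1/2}\}$, with $c'$ so small that Pinsker's inequality bounds the total variation distance by $c_0/(2F)$. Then $\mathbb E[\sigma_i|A_t\cap Q_i|]\le\omega c_0/(4F)$. Hence $\mathbb ER_T\ge Tc_0\rho_0\delta\omega n/(4F)$. ∎

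### C.1. Proof of Theorem 3

Tile $\mathcal D$ by cubes of side $\ell=1/\lfloor1/(4d\beta)\rfloor\in[4d\beta,8d\beta]$. In each case we choose a field $\xi$, admissible in (1), with $-1\le\beta\operatorname{div}\xi\le2$, and a set $H$ whose volume depends only on $d$. We then put
$$f=1+\beta\operatorname{div}\xi+c_01_H/|H| .$$
By (1), $f(A)\le w(A)$. Equality holds when $A\supset H$ and $\int_A\operatorname{div}\xi=P(A)$.

**Axis-parallel case.** Let $\chi$ be the $\ell$-periodic piecewise linear function with values $-1,1,1,-1$ at $0,\ell/4,\ell/2,\ell$. Set $\xi_i(x)=\chi(x_i)$. In the coordinates of each tile, call $[0,\ell/2]^d$ the *box* and $[\ell/4,\ell/2]^d$ its *corner*. Let $H$ be the union of the boxes with their corners removed. On the corners, $f=1$.

Split each corner into $r^d$ cubes indexed by $[r]^d$, where $r=\lceil\ell T^{1/d}\rceil$. Each has volume $\omega\le1/T$. Some layer $\{i_1+\dots+i_d=s\}$ contains at least $r^{d-1}/d$ cubes. The cubes of this layer, over all tiles, are the $Q_i$. Let $A_I$ consist of $H$, all lower layers, and the selected $Q_i$.

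An axis-parallel line through a box meets $A_I$ there in an interval $[0,y]$ with $y\in[\ell/4,\ell/2]$. This interval has two endpoints, and $\int_0^y\chi'=2$. Hence $\int_{A_I}\operatorname{div}\xi=P_1(A_I)$. Since $n\omega\ge4^{-d}/(dr)$, Lemma 4 gives regret $\Omega(T/r)$, as claimed.

**Euclidean case, $d=2$.** In each tile, place two disks of radius $R=\ell/8\ge\beta$ whose doubles are disjoint and lie in the tile. At distance $s\le2R$ from a center, let $\xi$ point outward with length $\min\{s/R,\,2-s/R\}$. Elsewhere let $\xi=0$. Then $-1/R\le\operatorname{div}\xi\le2/R$, and equality holds in (1) for every union of the disks.

Let $H$ consist of the first disk of each tile, and let the $Q_i$ be the second disks. Then $n\omega=\pi/64$ and $\omega\asymp\beta^2$. Lemma 4 gives $\Omega(\min\{T,\sqrt T/\beta\})$. ∎

### C.2. Proof of Theorem 4

**Upper bounds.** After $t$ rounds of observing $\mathcal D$, Lemma 3 estimates all allowed ratios to within $O(e_t)$. A region maximizing the estimated ratio to within $e_t$ then has regret $O(e_t)$ per round. With full observation, doubling epochs give $\tilde O(T^{1-1/d})$. With count-record feedback, sense $\mathcal D$ for $t=\lceil T^{d/(d+1)}\rceil$ rounds and then commit. The regret is $O(t+Te_t)=\tilde O(T^{d/(d+1)})$.

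**Lower bound with full observation.** Let $H=[0,\frac12]\times[0,1]^{d-1}$. Tile the other half of $\mathcal D$ by cubes of side $h\le1/4$, where $1/h$ is an even integer. The union of $H$ with at most $n=h^{1-d}$ of these cubes is allowed. Lemma 4, with $f=1+2c_01_H$ and $h\asymp T^{-1/d}$, gives $\Omega(T^{1-1/d})$.

**Lower bound with count-record feedback.** Use the same tiling, now with $\rho_0=u/3$ and $h\asymp T^{-1/(d+1)}$ chosen so that $\rho_0Th^{d+1}\le1/4$. Make each cube *hot* independently with probability $h$. Let $\lambda=\rho_0f$, where $f=1+2c_0$ on $H$, $f=2$ on hot cubes, and $f=0$ elsewhere.

The number $X$ of hot cubes has $\mathbb EX=n/2$ and $\mathbb EX^2\le n^2$. Adding $\min(X,n)$ of them to $H$ shows that $\rho-\rho_0\ge\rho_0h^d\min(X,n)/2$. Since $\min(X,n)\ge X-X^2/(4n)$, we obtain $\mathbb E(\rho-\rho_0)\ge\rho_0h/8$.

It remains to show that the sum in (9) has nonnegative mean. That sum is at least $\rho_0\Sigma$, where
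$$\Sigma=\sum_t\int_{A_t\setminus H}(1-f).$$
Call a cube *silent* if no event has yet been observed in it. The likelihood factorizes over cubes, so a silent cube is hot with posterior probability at most $h$. Let $\mathcal V$ be the expected volume sensed in silent cubes, summed over rounds.

Sensing silent cubes contributes at least $(1-2h)\mathcal V$ to $\mathbb E\Sigma$. The expected number of cubes that stop being silent is at most $2\rho_0h\mathcal V$, and each contributes at least $-Th^d$ afterwards. Therefore
$$\mathbb E\Sigma\ge\mathcal V\,(1-2h-2\rho_0Th^{d+1})\ge0 .$$
By (9), $\mathbb ER_T\ge Tc_0\rho_0h/8=\Omega(T^{d/(d+1)})$. ∎
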